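\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Linear-Time Approximation Scheme for the\\ Generalized Mean Densest Subgraph Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the $p$-mean densest subgraph problem, one looks for an induced subgraph whose degrees have the largest $p$-th power mean. For $p\ge1$ and a graph with $n$ nodes and $m$ edges, \citet{FLP23} obtain approximation ratio $(2(p+1))^{1/p}$ in $O(m\log n)$ time, and \citet{CT23} approach the ratio $(p+1)^{1/p}$ in near-linear time. We give a deterministic algorithm with ratio $1+\eps$ and running time $O(n+m\eps^{-1}\log^4(2/\eps))$ for every real $p\ge1$ and $0<\eps\le1$. The hidden constant does not depend on $p$. Any fixed accuracy is therefore attainable in $O(n+m)$ time. To our knowledge, a linear-time scheme was previously available only for $p=1$, with cubic dependence on $1/\eps$ \citep{GT26}. The algorithm peels the graph once and then balances loads among the nodes by a push-relabel method.
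\end{abstract}

\section{Introduction}

Finding a dense part of a graph is a basic task in network analysis. When density means average degree, the best subgraph can be computed by maximum flow \citep{Gol84}, and repeatedly deleting a node of least degree gives a $2$-approximation \citep{Cha00}. \citet{VBK21a} replaced the average by the $p$-th power mean of the degrees. This family runs from the maximum core ($p=-\infty$) through the usual densest subgraph ($p=1$) to the maximum degree ($p=\infty$). For finite $p<1$ the problem is NP-hard and has a $2$-approximation \citep{CCTZ24}. We study the range $p\ge1$.

In this range \citet{VBK21a} solve the problem in polynomial time by submodular minimization. They also give a peeling algorithm, \textsc{GenPeel}, with ratio $(p+1)^{1/p}$ and time $O(mn)$. The algorithm \textsc{GenPeel++} of \citet{FLP23} deletes half of the nodes at once, which gives ratio $(2(p+1))^{1/p}$ in $O(m\log n)$ time. \citet{CT23} use lazy updates to come arbitrarily close to the ratio of \textsc{GenPeel} in near-linear time. For fixed $p$, all three ratios are bounded away from $1$.

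Iterated peeling \citep{CQT22} does converge to the optimum. However, the bound on its number of passes is proportional to the ratio $\kappa$ between the largest marginal value of a node and the optimal density, and $\kappa=n$ already for a star. Another natural route is to replace each cardinality-based term by a sparse flow gadget \citep{VBK21b} and call a fast flow algorithm \citep{CKL22}. That route introduces factors that grow with $n$, although it may be preferable when $\eps$ is polynomially small.

For $p=1$, \citet{GT26} recently gave a scheme whose time is linear for fixed $\eps$. They shrink the node set geometrically, and pass to a core of large minimum degree so that the edge set shrinks too. This step does not carry over to $p>1$. There the optimum may be a star, with almost all degrees equal to one, even if the graph also contains large cliques.

Our \textbf{contributions} are the following; see also Table~\ref{tab}.
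\begin{itemize}
\item We obtain the ratio $(2(p+1))^{1/p}$ of \textsc{GenPeel++} in $O(n+m)$ time, by a peeling algorithm that postpones the nodes of high degree (Theorem~\ref{thm:peel}).
\item We show how to move load inside a convex cardinality-based term without expanding it into a flow gadget. The amortized cost of an operation is independent of the size of the term (Lemmas~\ref{lem:light} and~\ref{lem:heavy}).
\item Our main result combines the two. For every $p\ge1$, a $(1+\eps)$-approximation can be computed deterministically in $O\big(n+m(1+\frac1{p\eps})\log^4\frac2\eps\big)$ time (Theorem~\ref{thm:main}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Range & Ratio & Time\\
\midrule
\citet{VBK21a} & $p\ge1$ & $(p+1)^{1/p}$ & $O(mn)$\\
\citet{FLP23} & $p\ge1$ & $(2(p+1))^{1/p}$ & $O(m\log n)$\\
\citet{CT23} & $p\ge1$ & $((p+1)/(1-\eps))^{1/p}$ & $O(pm\eps^{-1}\log^2n)$\\
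\citet{CQT22} & $p\ge1$ & $(1+\eps)^{1/p}$ & $O(\kappa\eps^{-2}\log n)$ peeling passes\\
\citet{GT26} & $p=1$ & $1+\eps$ & $O(m\eps^{-3}\log(2/\eps))$\\
Theorem~\ref{thm:main} & $p\ge1$ & $1+\eps$ & $O(m\eps^{-1}\log^4(2/\eps))$\\
\bottomrule
\end{tabular}
\caption{Guarantees for the $p$-mean objective on graphs without isolated nodes.}\label{tab}
\end{table}

Several of our tools are classical. Peeling in batches is due to \citet{BKV12} and was applied to this problem by \citet{FLP23}. Push-relabel \citep{GT88} was extended to submodular systems by \citet{FZ92}; see also \citet{FM12}. \citet{Kol12} handles cardinality-based terms directly within a flow algorithm. Reading an approximate solution from the levels of a truncated flow computation follows \citet{CQT22} and \citet{Qua23}. We also use the excess scaling of \citet{AO89}, the majorization criterion of \citet{HLP52}, and a simplified form of the convex hull tree of \citet{OvL81}.

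\section{Technical Preliminaries}

Let $G=(V,E)$ be a simple undirected graph with at least one edge. Write $N(v)$ for the neighborhood of $v$, and put $d_v=|N(v)|$ and $d_v(S)=|N(v)\cap S|$. Isolated nodes never help and can be discarded in $O(n)$ time, so we assume $d_v\ge1$ and $n\le2m$. For a vector $y$ and an index set $A$, let $y(A)=\sum_{i\in A}y_i$. Let $t_+=\max\{t,0\}$.

\paragraph{The objective.} For $p\ge1$ and $S\subseteq V$, define
\[
F(S)=\sum_{v\in S}d_v(S)^p,\qquad f_p(S)=\frac{F(S)}{|S|},\qquad M_p(S)=f_p(S)^{1/p},
\]
with $f_p(\emptyset)=0$. The problem is to maximize $M_p$. We write $\lambda^*=\max_Sf_p(S)$. The marginal value of $v\in S$ is
\[
\Delta_v(S)=F(S)-F(S\setminus\{v\})=d_v(S)^p+\sum_{u\in N(v)\cap S}\big(d_u(S)^p-(d_u(S)-1)^p\big).
\]

\begin{fact}[\citealp{VBK21a}]\label{fact}
If $v\in S\subseteq S'$, then $\Delta_v(S)\le\Delta_v(S')$. Also, $\sum_{v\in S}\Delta_v(S)\le(p+1)F(S)$.
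\end{fact}
\noindent The first statement holds because $k^p-(k-1)^p$ is nonnegative and nondecreasing in $k\ge1$. The second holds because $k(k^p-(k-1)^p)\le pk^p$.

\paragraph{Cost model.} As in the analyses of the peeling algorithms above, a comparison, an arithmetic operation or an evaluation of $k^p$ has unit cost. Logarithms and exponentials are used only to set parameters.

\section{Structure Properties of Load Assignments}\label{sec:structure}

We will distribute the value $F(V)$ among the nodes as load. If all loads are small, then $\lambda^*$ is small. If the loads resist balancing, then a dense set can be read off. This section makes both statements precise.

\begin{definition}
A \emph{pool} is a finite set $Q$ of \emph{ports}, each owned by a node, together with numbers $0\le\sigma_1\le\dots\le\sigma_{|Q|}$ called \emph{slots}. Let $\psi_Q(k)=\sigma_1+\dots+\sigma_k$, and let $Q[S]$ be the set of ports owned by nodes of $S$. A vector $y\in\mathbb R^Q$ of port \emph{values} is \emph{feasible} if $y(A)\ge\psi_Q(|A|)$ for all $A\subseteq Q$, with equality for $A=Q$. A set for which equality holds is \emph{tight}.
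\end{definition}

The \emph{star pool} $Q_v$ has $2d_v$ ports. The node $v$ owns $d_v$ of them and each neighbor owns one. Its slots are $d_v$ zeros followed by $k^p-(k-1)^p$ for $k=1,\dots,d_v$. Thus $\psi_{Q_v}(|Q_v[S]|)$ equals $d_v(S)^p$ if $v\in S$ and equals $0$ otherwise, so
\begin{equation}\label{eq:star}
F(S)=\sum_{v\in V}\psi_{Q_v}(|Q_v[S]|).
\end{equation}

Feasible vectors are nonnegative. Giving each port a different slot as its value is feasible, and then the holders of the first $k$ slots form a tight set for each $k$.

\begin{lemma}\label{lem:tight}
For a feasible $y$, tight sets are closed under union and intersection. If $A$ is tight, $i\in A$ and $w\notin A$, then $y_i\le y_w$.
\end{lemma}
\begin{proof}
The function $A\mapsto y(A)-\psi_Q(|A|)$ is nonnegative, and it is submodular because $\psi_Q$ is convex. Hence its zeros are closed under union and intersection. The second claim is the constraint for the set $(A\setminus\{i\})\cup\{w\}$.
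\end{proof}

Now give each node an integer \emph{label} $\ell(v)\ge0$. A port has the label of its owner. For $j\in\mathbb Z$ let $L_j=\{v:\ell(v)\ge j\}$. In a pool with feasible values, let $T_j$ be the largest tight subset of $Q[L_j]$, which exists by Lemma~\ref{lem:tight}.

\begin{definition}
A pool is \emph{valid} if its values are feasible and $Q[L_{j+1}]\subseteq T_j$ for all $j\in\mathbb Z$. A port $i$ is \emph{blocked} if $i\in T_{\ell(i)}$. A \emph{push} moves a positive amount of value from a port to a port of smaller label in the same pool, in such a way that the values stay feasible. A \emph{raise} adds one to the label of a node all of whose ports are blocked.
\end{definition}

\begin{lemma}\label{lem:valid}
Pushes and raises keep a valid pool valid, and no $T_j$ loses an element. Just before a push from $i$ to $w$, the port $i$ is not blocked, the port $w$ is blocked, and $\ell(w)=\ell(i)-1$. Each set $T_j$ from before a push is still tight after it.
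\end{lemma}
\begin{proof}
Consider a push from $i$ to $w$, and let $h=\ell(i)$. Since the result is feasible, every tight set containing $i$ contains $w$. For $j\ge h$, the set $T_j$ misses $w$, so it misses $i$. For $j<h$, it contains $i$ by validity, so it contains $w$. In particular $w\in T_{h-1}$, which forces $\ell(w)=h-1$. In both cases $y(T_j)$ is unchanged.

A raise from $h$ to $h+1$ changes no values and enlarges only $L_{h+1}$. The one new requirement is that the ports of the raised node lie in $T_h$, and they do because they were blocked.
\end{proof}

In particular, a blocked port stays blocked until its owner is raised. Given a family of pools, the \emph{load} $Y_v$ is the total value of the ports owned by $v$.

\begin{lemma}\label{lem:cert}
Consider a family of valid pools, and suppose $\widetilde F(S):=\sum_Q\psi_Q(|Q[S]|)\le F(S)$ for all $S$. Let $\delta>0$ and $x_v=(1+\delta)^{\ell(v)}$. Then $\widetilde F(S)\le Y(S)$ for all $S$, and
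\[
\max_jf_p(L_j)\ \ge\ \frac{\sum_vx_vY_v}{(1+\delta)\sum_vx_v}.
\]
\end{lemma}
\begin{proof}
The first claim is feasibility summed over the pools. For the second, let $\rho=\max_jf_p(L_j)$. In each pool,
\[
y(Q[L_{j+1}])\le y(T_j)=\psi_Q(|T_j|)\le\psi_Q(|Q[L_j]|).
\]
Hence $Y(L_{j+1})\le F(L_j)\le\rho|L_j|$. Multiply by $(1+\delta)^j-(1+\delta)^{j-1}$ and sum over all $j\in\mathbb Z$. The left side becomes $\sum_vY_vx_v/(1+\delta)$, and the right side becomes $\rho\sum_vx_v$.
\end{proof}

For integer data, feasibility is described by a function of one variable. The following is the usual majorization criterion.

\begin{lemma}\label{lem:slack}
Suppose that all slots and values of a pool lie in $\{0,\dots,K\}$ and that $y(Q)=\psi_Q(|Q|)$. Define the \emph{slack}
\[
s(\theta)=\sum_k(\theta-\sigma_k)_+-\sum_{q\in Q}(\theta-y_q)_+,\qquad\theta\in\{0,\dots,K\}.
\]
Then $s(0)=s(K)=0$, and $y$ is feasible if and only if $s\ge0$. If $y$ is feasible and $s(\theta)=0$, then every $A$ with $\{q:y_q<\theta\}\subseteq A\subseteq\{q:y_q\le\theta\}$ is tight.
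\end{lemma}
\begin{proof}
The values at $0$ and $K$ are immediate. We have
\[
s(\theta)=\max_{0\le k\le|Q|}\big(\theta k-\psi_Q(k)\big)-\max_{A\subseteq Q}\big(\theta|A|-y(A)\big),
\]
so feasibility implies $s\ge0$. Conversely, let $A\ne\emptyset$ and $\theta=\sigma_{|A|}$. The first maximum is attained at $k=|A|$, so $s(\theta)\ge0$ gives $y(A)\ge\psi_Q(|A|)$. Finally, a set $A$ as in the last claim attains the second maximum. If $s(\theta)=0$, then $\theta|A|-y(A)\ge\theta|A|-\psi_Q(|A|)$, and $A$ is tight.
\end{proof}

\section{Algorithms}

We begin with a peeling algorithm. It supplies an estimate of $\lambda^*$ and an order of the nodes, from which we take the initial loads and labels. We then implement pushes, and finally assemble the approximation scheme.

\subsection{Peeling in Linear Time}

Let $D_1\ge\dots\ge D_n\ge1$ be the degrees of $G$, and put $c_k=D_{\lfloor k/4\rfloor+1}$ for $1\le k\le n$. This sequence is nonincreasing and uses each $D_j$ at most four times, so
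\begin{equation}\label{eq:c}
\textstyle\sum_kc_k\le8m.
\end{equation}

\begin{algorithm}[H]
\caption{Linear-Time Peeling (\textsc{LinPeel})}
\begin{algorithmic}
\State $S:=V$, stored as a list in nonincreasing order of degree in $G$
\While{$S\ne\emptyset$}
\State Skip the first $\lfloor|S|/4\rfloor$ nodes of $S$, and compute $\Delta_v(S)$ for the others
\State Let $Z$ consist of the unskipped nodes with $\Delta_v(S)\le2(p+1)f_p(S)$
\State Delete the nodes of $Z$ from $S$ in any order
\EndWhile
\State Among the sets $S$ at the start of a round, return one with the largest $f_p$
\end{algorithmic}
\end{algorithm}

Name the nodes $v_n,v_{n-1},\dots,v_1$ in order of deletion, and let $V_j=\{v_1,\dots,v_j\}$. Let $\lambda_0>0$ be the value of $f_p$ on the returned set.

\begin{theorem}\label{thm:peel}
\textsc{LinPeel} takes $O(m)$ time. For every $j$,
\[
d_{v_j}\le c_j\qquad\text{and}\qquad\Delta_{v_j}(V_j)\le2(p+1)\lambda_0.
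\]
Moreover, $\lambda^*\le2(p+1)\lambda_0$.
\end{theorem}
\begin{proof}
Consider a round with $|S|=k$. By Fact~\ref{fact} and Markov's inequality, at most $k/2$ nodes have $\Delta_v(S)>2(p+1)f_p(S)$. Hence $|Z|\ge k/4$. Every unskipped node has degree at most $c_k$ in $G$. If $v_j\in Z$, then $j\le k$ and $V_j\subseteq S$. Therefore $d_{v_j}\le c_k\le c_j$ and $\Delta_{v_j}(V_j)\le\Delta_{v_j}(S)\le2(p+1)\lambda_0$. For any $U\subseteq V$, telescoping now gives
\[
F(U)=\sum_{v_j\in U}\Delta_{v_j}(U\cap V_j)\le2(p+1)\lambda_0|U|.
\]

The list is built by counting sort. We maintain $F(S)$ and all $d_v(S)$. Then evaluating $\Delta_v(S)$ or deleting $v$ costs $O(d_v)$. The round costs $O(kc_k)$, and $kc_k\le4\sum_{v_j\in Z}c_j$. By \eqref{eq:c}, all rounds together cost $O(m)$. The best set is some $V_k$, so it is enough to remember its size.
\end{proof}

\subsection{Moving Load Within a Pool}

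Throughout this subsection a pool starts with its ports listed by nonincreasing label, the $k$-th port holding the $k$-th slot. Each $Q[L_j]$ is then tight, so the pool is valid. Afterwards it changes only through raises and through the \emph{requests} defined below. Let $N$ be the number of requests, and let $R$ be the total increase of the labels of its ports.

The pool keeps a sorted linked list with one record for each label that any of its ports has held. Each port points to the record of its current label. Labels increase by one at a time, so a raised port finds or creates its new record in constant time.

We use two kinds of pools. In a \emph{light pool}, the ports are kept in an array, and the port in position $k$ always has value $\sigma_k$. Let $P_j$ be the first position whose port has label less than $j$, or $|Q|+1$ if there is none. A \emph{request at $i$} swaps $i$ with the port in position $P_{\ell(i)}$ if that position precedes the position of $i$. Otherwise it does nothing. In either case it reports ``blocked''.

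\begin{lemma}\label{lem:light}
In a light pool, a request at $i$ is a single push from $i$ or leaves all values unchanged. Afterwards $i$ is blocked. The total time is $O(|Q|+R+N)$.
\end{lemma}
\begin{proof}
A swap preserves feasibility and moves a nonnegative amount from $i$ to a port of smaller label. After the request, the prefix ending at $i$ is tight and has all labels at least $\ell(i)$. So $i$ is blocked.

No $P_j$ ever decreases. This is clear for a raise. Suppose $i$ is swapped with $w$. If $\ell(w)<j$, then no position before $P_j$ is touched. If $\ell(w)\ge j$, then both ports have label at least $j$.

Also, $P_j\le1+|Q[L_j]|$, with equality at the start. Hence the total increase of all $P_j$ is at most $R$. Each record stores the initial value of $P_j$, and a pointer that starts there and is advanced to the current $P_j$ when needed. A new record copies the initial value from the next higher record, or uses $1$ if there is none. This is correct because every initial label has a record.
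\end{proof}

In a \emph{heavy pool}, slots and values lie in $\{0,\dots,K\}$, where $K+1\ge4$ is a power of two. Here a request also specifies a positive integer amount $r$, and is served by Algorithm~\ref{alg:shed}.

\begin{algorithm}[H]
\caption{Request for amount $r$ at port $i$ of a heavy pool}\label{alg:shed}
Let $z=y_i-r$, and let $W$ be the set of ports with label $\ell(i)-1$.
\begin{enumerate}
\item If some $w\in W$ has $z\le y_w<y_i$, choose such a $w$ of least value and push $y_i-y_w$ from $i$ to $w$. This exchanges the two values.
\item If $y_i>z$ and some $w\in W$ has $y_w<z$, choose such a $w$ of greatest value and push $y_i-z$ from $i$ to $w$.
\item While $y_i>z$, do the following. If $W=\emptyset$, report ``blocked'' and stop. Otherwise choose $w\in W$ of least value and set
\[
t=\min\Big\{y_i-z,\ \min_{\theta\in\{0,\dots,K\}}\big(s(\theta)+\dist(\theta,[y_i,y_w])\big)\Big\}.
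\]
If $t=0$, report ``blocked'' and stop. Otherwise push $t$ from $i$ to $w$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:shed}
Every transfer in Algorithm~\ref{alg:shed} is a push and keeps the values in $\{0,\dots,K\}$. Either $y_i$ decreases by exactly $r$, or it decreases by less and the request correctly reports that $i$ is blocked.
\end{lemma}
\begin{proof}
Write $a=y_i$ and $b=y_w$ for the values before a transfer. We use Lemma~\ref{lem:slack} to check feasibility.

Step 1 does not change $s$. In Step 2 we have $b<z<a$, and the new values $z$ and $a+b-z$ lie strictly between $b$ and $a$. By convexity of $y\mapsto(\theta-y)_+$, the slack does not decrease. It changes only at points $b<\theta<a$.

If the loop in Step 3 is entered, then Steps 1 and 2 have left no port of $W$ with value below $y_i$. This remains true during the loop, so $a\le b$. Checking the cases $\theta\le a$, $a\le\theta\le b$ and $\theta\ge b$ shows that the transfer changes the slack to
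\begin{equation}\label{eq:spread}
s'(\theta)=s(\theta)-\big(t-\dist(\theta,[a,b])\big)_+.
\end{equation}
This is nonnegative by the choice of $t$. The terms $\theta=0$ and $\theta=K$ in that choice give $t\le a$ and $t\le K-b$, so the values stay in range.

Let $h=\ell(i)$. Validity gives $i\in T_{h-1}$. If $W=\emptyset$, then $T_{h-1}=T_h$, so $i$ is blocked. If $t=0$, then $s(\theta)=0$ for some $\theta\in[a,b]$. The set $A=\{q:y_q<\theta\}\cup\{i\}$ is tight by Lemma~\ref{lem:slack} and is disjoint from $W$. So $A\cap T_{h-1}$ is a tight subset of $Q[L_h]$ containing $i$.
\end{proof}

One request may run the loop many times. The choices in Steps 1 and 2 ensure that this is rare.

\begin{lemma}\label{lem:count}
The total number of pushes in a heavy pool is $O(|Q|+R+N)$.
\end{lemma}
\begin{proof}
Call two distinct ports \emph{linked} if $s>0$ at every integer between their values, endpoints included. Being equal or linked is an equivalence relation. Let $B_j$ be the set of blocked ports with label $j$, and define
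\[
\Phi=\sum_j\big(|B_j|-\text{number of equivalence classes meeting }B_j\big)\ \ge0.
\]
Initially $s\equiv0$, so $\Phi=0$. Adding a port to some $B_j$ increases $\Phi$ by at most one, and removing a port does not increase it. By Lemma~\ref{lem:valid}, a port enters $B_j$ at most once for each label $j$ that it holds. Changes of membership therefore contribute at most $|Q|+R$ in total.

It remains to bound the effect of a push from $i$ to $w$ when the sets $B_j$ are frozen as they were just before the push. Let $h=\ell(i)$, $a=y_i$ and $b=y_w$. By Lemma~\ref{lem:valid}, the port $i$ belongs to no $B_j$, and $w\in B_{h-1}$.

\emph{Step 1 increases $\Phi$ by at most one.} The slack is unchanged, and $w$ is the only counted port whose value changes.

\emph{Step 2 increases $\Phi$ by at most two.} For $j\ge h$, the tight set $T_j$ contains $B_j$ and misses $w$. So all values in $B_j$ are at most $b$, by Lemma~\ref{lem:tight}. For $j\le h-2$, the tight set $T_{h-1}$ contains $i$ and misses $B_j$. So all values in $B_j$ are at least $a$. By Step 1 and the choice of $w$, no port of label $h-1$ has a value in the open interval $(b,a)$.

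The slack changes only in $(b,a)$, and does not decrease. This does not affect links between two values that are both at most $b$ or both at least $a$. Thus only $B_{h-1}$ is affected, and in it at most one class on the left merges with one class on the right. Changing the value of $w$ adds at most one more to $\Phi$.

\emph{A push in Step 3 does not increase $\Phi$.} Let $s$ and $s'$ be the slack before and after. By \eqref{eq:spread} and $s'\ge0$, we have $s'\le s$ everywhere and $s>0$ on $[b,b+t-1]$. So two counted ports other than $w$ that are linked afterwards were linked before. The same holds for $w$, whose value moves from $b$ to $b+t$. Hence classes can only split.

\emph{A push in Step 3 that is not the last push of its request decreases $\Phi$.} Let $w'$ receive the next push. Since $y_i$ has not reached $z$, we have $t=s(\theta)+\dist(\theta,[a,b])$ for some $\theta$. Then $a-t\le\theta\le b+t$ and $s'(\theta)=0$. The next push has a positive amount, so $s'>0$ on $[a-t,y_{w'}]$. Together with the minimality of $b$, this gives
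\[
b\le y_{w'}<\theta\le b+t.
\]
Thus $w'\ne w$, and these two ports are linked before the push but not after it. The old set $T_{h-1}$ is still tight and contains $i$, so it must contain $w'$ for the next push to be feasible. Hence both $w$ and $w'$ belong to the frozen $B_{h-1}$, and one of its classes splits.

The total increase of $\Phi$ is at most $|Q|+R+3N$. All but at most three pushes of each request decrease $\Phi$ by at least one. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:heavy}
A heavy pool can be maintained in total time $O((|Q|+R+N)\log^2K)$.
\end{lemma}
\begin{proof}
Each label record stores its ports in a binary trie indexed by value, with a doubly linked list at each leaf. Updates and the searches for $w$ take $O(\log K)$ time.

For an interval $I\subseteq\{0,\dots,K\}$ and an integer $\beta$, let $\mu(I,\beta)=\min_{\theta\in I}(s(\theta)-\beta\theta)$. Computing $t$ in Step 3 takes three such queries, with $\beta\in\{1,0,-1\}$. A push adds to $s$ four functions of the form $\varphi(\theta)=\pm(\theta-\theta_0)_+$. By Lemma~\ref{lem:count}, it suffices to support each query and each addition in $O(\log^2K)$ time, starting from $s\equiv0$.

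Use the complete binary tree of intervals on $\{0,\dots,K\}$. Each tree node holds an affine function, its \emph{tag}, and $s(\theta)$ is the sum of the tags on the path to $\theta$, evaluated at $\theta$. For an internal node $I$ with left child $I'$ and right child $I''$, put
\[
\chi_I(\beta)=\mu(I',\beta)-\mu(I'',\beta).
\]
Every point of $I''$ exceeds every point of $I'$, so $\chi_I(\beta+1)\ge\chi_I(\beta)+1$. Let $\beta_I$ be the largest integer with $\chi_I(\beta_I)\le0$. The minimum $\mu(I,\beta)$ is attained in $I'$ if $\beta\le\beta_I$, and in $I''$ otherwise. So one descent finds it in $O(\log K)$ time. An arbitrary interval is a union of $O(\log K)$ tree intervals, which gives the query bound.

At $I$ we store $\beta_I$ minus the total slope of the tags on the path from the root to $I$, including $I$. Changing a tag then leaves the stored numbers in its subtree correct. For $s\equiv0$ all tags and stored numbers are zero, so tree nodes can be allocated when they are first touched.

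To add $\varphi$, we change the tags of the $O(\log K)$ maximal tree intervals contained in $[\theta_0,K]$. Only nodes on the path to $\theta_0$ need repair. Adding a nondecreasing function to $s$ cannot increase $\chi_I$, and adding a nonincreasing one cannot decrease it. Since $\varphi(\theta)+\theta$ is nondecreasing and $\varphi(\theta)-\theta$ is nonincreasing,
\[
\chi_I^{\rm new}(\beta-1)\le\chi_I^{\rm old}(\beta)\le\chi_I^{\rm new}(\beta+1).
\]
So $\beta_I$ changes by at most one. Working upward along the path, we recompute each $\beta_I$ with a constant number of descents in its children. This takes $O(\log^2K)$ time.
\end{proof}

\subsection{Approximation Scheme when $p\ge1$}

We now test a guess $\lambda\ge\lambda_0$ with accuracy $\delta$, where $1/\delta\ge2$ is an integer. Put $\tau=\delta\lambda$ and $\omega=\delta^2\lambda$. Replace each star pool by a light pool and a heavy pool, each with its own copy of the ports. A slot $\sigma$ of the star pool gives
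\[
\text{the light slot }\min\{\sigma,\tau\}\qquad\text{and the heavy slot }\omega\big\lfloor(\sigma-\tau)_+/\omega\big\rfloor.
\]
Both are nondecreasing in $\sigma$. Their sum $\tilde\sigma$ equals $\sigma$ if $\sigma\le\tau$. Otherwise $\tilde\sigma\ge\tau$ and $0\le\sigma-\tilde\sigma\le\delta\tau$. By \eqref{eq:star}, the function $\widetilde F$ of Lemma~\ref{lem:cert} for these pools satisfies
\begin{equation}\label{eq:round}
\widetilde F\le F\le(1+\delta)\widetilde F.
\end{equation}
Each node $v$ now owns $4d_v$ ports.

In every pool, list the ports by owner in the order $v_1,\dots,v_n$, and give the $k$-th port the $k$-th slot. One scan of the nodes builds all these lists. The initial labels are
\[
\ell_0(v_j)=\lceil\log_{1+\delta}c_j\rceil.
\]
They are nonincreasing in $j$, as the previous subsection requires.

In the original star pools, this assignment would give $v_j$ the load $F(V_j)-F(V_{j-1})$. That is at most $2(p+1)\lambda$ by Theorem~\ref{thm:peel}, and rounding only lowers it. Every slot is held by some port, so every slot obeys the same bound. Measured in units of $\omega$, the heavy slots therefore lie in $\{0,\dots,K\}$ for some $K=O(p/\delta^2)$. Each can be computed by binary search in $O(\log K)$ time.

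Let $e_v=(Y_v-\lambda)_+$ be the \emph{excess} of $v$. Let $x_v=(1+\delta)^{\ell(v)}$ and $X=\sum_vx_v$, with initial values $x_v^0$ and $X_0$. Theorem~\ref{thm:peel} and \eqref{eq:c} give
\begin{equation}\label{eq:x}
x_v^0\ge d_v\quad\text{for all }v,\qquad X_0\le16m.
\end{equation}

\begin{algorithm}[H]
\caption{Load Balancing (\textsc{Balance}$(\lambda,\delta)$)}
\begin{algorithmic}
\State Build the pools, values and labels as above, with all ports unmarked
\State $J:=\lceil\log_2((p+1)/\delta)\rceil$
\For{$\eta=2^J\tau,\ 2^{J-1}\tau,\dots,\tau$} \Comment{one phase for each $\eta$}
\While{some node has excess greater than $2\eta$}
\State Choose such a node $u$ with the smallest label
\If{$u$ owns an unmarked port $i$}
\State Make a request at $i$; in a heavy pool, use $r=\eta/\omega$ units
\State Mark $i$ if the request reports ``blocked''
\Else
\State Raise $u$ and unmark its ports
\State If $X\ge(1+1/\delta)X_0$, \textbf{return} a set $L_j$ with the largest $f_p$
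\EndIf
\EndWhile
\EndFor
\State \textbf{return} ``balanced''
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:balance}
\textsc{Balance} takes $O(m\delta^{-1}\log^4(p/\delta))$ time. If it returns a set $S$, then $f_p(S)\ge\lambda/(1+\delta)^2$. If it returns ``balanced'', then $\lambda^*\le(1+\delta)^3\lambda$.
\end{lemma}
\begin{proof}
The amount $\eta/\omega$ is an integer because $1/\delta$ is. By Lemmas~\ref{lem:valid}, \ref{lem:light} and~\ref{lem:shed}, marked ports are blocked and all pools stay valid. A request moves a total load of at most $\eta$; in a light pool this holds because all slots are at most $\tau$. The load goes to nodes of label $\ell(u)-1$. By the choice of $u$, these nodes had excess at most $2\eta$ before the request.

Two invariants follow. First, every excess is at most $4\eta$. This holds initially by the choice of $J$. It is preserved by requests, and it holds again when $\eta$ is halved, since a phase ends with all excesses at most $2\eta$. Second, a node that has been raised has load greater than $\lambda$ from then on. Indeed, its load exceeds $\lambda$ at the raise, and a load decreases only from above $\lambda+2\eta$, by at most $\eta$.

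\emph{Correctness.} If the result is ``balanced'', all loads are at most $(1+2\delta)\lambda$. Lemma~\ref{lem:cert} and \eqref{eq:round} give $\lambda^*\le(1+\delta)(1+2\delta)\lambda\le(1+\delta)^3\lambda$.

If a set is returned, the nodes that were never raised contribute at most $X_0\le\delta X/(1+\delta)$ to $X$. All other nodes have load greater than $\lambda$. Hence $\sum_vx_vY_v\ge\lambda X/(1+\delta)$, and Lemma~\ref{lem:cert} gives the claim.

\emph{Number of raises.} At all times $X\le(1+\delta)(1+1/\delta)X_0\le4X_0/\delta$. Put $H=\log_{1+\delta}(4/\delta)$, so that $1/\delta\le H=O(\delta^{-1}\log(1/\delta))$. Let $R_v=\ell(v)-\ell_0(v)$. By \eqref{eq:x} and concavity of the logarithm,
\begin{equation}\label{eq:raises}
\sum_vd_vR_v\le\sum_vx_v^0\log_{1+\delta}\frac{x_v}{x_v^0}\le X_0\log_{1+\delta}\frac X{X_0}\le16mH.
\end{equation}
Thus the labels of all ports increase by $O(mH)$ in total. Bernoulli's inequality gives $\ell_0(v)\le x_v^0/\delta$, so also $\sum_v\ell(v)=O(mH)$ at all times.

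\emph{Number of requests.} A port is marked at most once for each label it holds. So at most $\sum_v4d_v(1+R_v)=O(mH)$ requests report ``blocked''. Every other request moves exactly $\eta$.

Within a phase, consider $\Psi=\sum_ve_v\ell(v)/\eta\ge0$. It is $O(mH)$ at the start of the phase, and each raise increases it by at most $4$. A request that moves load $t$ lowers $e_u$ by $t$ and adds at most $t$ to the excesses at label $\ell(u)-1$. So it lowers $\Psi$ by at least $t/\eta$. Each phase therefore has $O(mH)$ requests that move exactly $\eta$, and there are $O(mHJ)$ requests overall.

\emph{Time.} Each node keeps a list of its unmarked ports. The nodes with excess above $2\eta$ are kept in buckets by label, and the buckets are rebuilt at the start of each phase. A pointer to the lowest nonempty bucket moves down by at most one per request. Since all labels are $O(mH)$, selecting nodes costs $O(mHJ)$ in total. Loads, buckets and $X$ are updated in constant time per push or raise. The best $L_j$ is found in $O(mH)$ time, by bucket sorting the labels and deleting the nodes in that order while maintaining $F$.

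By Lemmas~\ref{lem:light} and~\ref{lem:heavy}, the pools cost $O(mHJ\log^2K)$ in total. Both $J$ and $\log K$ are $O(\log(p/\delta))$, which gives the stated bound.
\end{proof}

It remains to search for $\lambda$. We increase the accuracy as the search narrows, so that the costs of the accurate tests form a geometric series.

\begin{algorithm}[H]
\caption{Approximation Scheme (\textsc{PeelBalance}$(\gamma)$)}
\begin{algorithmic}
\State Let $S$ be the output of \textsc{LinPeel}, and let $g:=\ln(2(p+1))$
\While{$g>\ln(1+\gamma)$}
\State $\lambda:=e^{g/2}f_p(S)$ and $\delta:=1/\lceil12/\min\{g,1\}\rceil$
\State Run \textsc{Balance}$(\lambda,\delta)$; if it returns a set, replace $S$ by that set
\State $g:=3g/4$
\EndWhile
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $G$ have $n$ nodes and $m$ edges, and let $p\ge1$ be real. The following bounds are deterministic, and their hidden constants are absolute.
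\begin{enumerate}
\item[(a)] For $0<\gamma\le1$, \textsc{PeelBalance} finds a set $S$ with $(1+\gamma)f_p(S)\ge\max_Uf_p(U)$ in time
\[
O\Big(n+\frac m\gamma\log^4\frac{2p}\gamma\Big).
\]
\item[(b)] For $0<\eps\le1$, a set $S$ with $(1+\eps)M_p(S)\ge\max_UM_p(U)$ can be found in time
\[
O\Big(n+m\Big(1+\frac1{p\eps}\Big)\log^4\frac2\eps\Big),
\]
and hence in time $O(n+m\eps^{-1}\log^4(2/\eps))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We show that $f_p(S)\ge\lambda_0$ and $\lambda^*\le e^gf_p(S)$ whenever the loop condition is tested. Initially this is Theorem~\ref{thm:peel}. In an iteration we have $\lambda\ge\lambda_0$ and $\delta\le g/12$, and Lemma~\ref{lem:balance} applies. If the result is ``balanced'', then
\[
\lambda^*\le e^{3\delta+g/2}f_p(S)\le e^{3g/4}f_p(S).
\]
If a set $S'$ is returned, then $f_p(S')\ge e^{g/2-2\delta}f_p(S)\ge e^{g/3}f_p(S)$, so $\lambda^*\le e^{2g/3}f_p(S')$. The invariant is preserved in both cases, and at termination it gives the approximation guarantee.

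There are $O(\log\log(4p))$ calls with $g>1$, each with $\delta=1/12$. For these calls $H=O(1)$, so the bound $O(mHJ\log^2K)$ from the proof of Lemma~\ref{lem:balance} is $O(m\log^3(2p))$. Together they cost $O(m\log^4(2p))$. In the other calls, $\gamma/2\le g\le1$ and $1/\delta\le13/g$. Since $g$ decreases geometrically, the values $1/\delta$ sum to $O(1/\gamma)$. These calls cost $O(m\gamma^{-1}\log^4(2p/\gamma))$.

(b) If $p>16/\eps^2$, then Bernoulli's inequality with exponent $p/2$ gives
\[
(1+\eps)^p\ge(p\eps/2)^2\ge4p\ge2(p+1),
\]
and \textsc{LinPeel} alone suffices. Otherwise apply (a) with $\gamma=\min\{1,p\eps\}$. We have $(1+\gamma)^{1/p}\le(1+p\eps)^{1/p}\le1+\eps$. Moreover, $1/\gamma\le1+1/(p\eps)$ and $p/\gamma=\max\{p,1/\eps\}\le16/\eps^2$, which gives the time bound.
\end{proof}

\noindent\textbf{Remark.} Part (a) uses only two features of the function $k^p$: convexity, and the inequality behind Fact~\ref{fact}. The same proof covers the objective $|S|^{-1}\sum_{v\in S}\phi(d_v(S))$ for every convex $\phi$ that can be evaluated at unit cost and satisfies $\phi(0)=0<\phi(1)$ and $k(\phi(k)-\phi(k-1))\le p\,\phi(k)$ for all integers $k\ge1$.

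\medskip
\noindent\emph{Key differences from earlier algorithms.} A factor depending on $n$ could enter in three places. First, \textsc{GenPeel++} may scan nearly all edges in each of many rounds. \textsc{LinPeel} scans a node only when the deletions of that round can pay for it. Second, push-relabel from equal labels may lift nodes of high degree through about $\delta^{-1}\log n$ levels. Our initial labels start those nodes higher, and by \eqref{eq:raises} the average port rises only $O(\delta^{-1}\log(1/\delta))$ levels. Third, the cost of working inside a star could grow with its degree. Splitting its slots at $\delta\lambda$ avoids this: the light part needs only swaps, and the heavy part lives on a grid of $O(p/\delta^2)$ points.

\section{Conclusion}

For every $p\ge1$, the $p$-mean densest subgraph can be approximated to any fixed accuracy in deterministic $O(n+m)$ time, with a constant independent of $p$ and nearly linear in $1/\eps$. This improves both the ratio and the running time of \textsc{GenPeel++}. Our results are worst-case bounds, and we have not evaluated the algorithms experimentally. The proofs use the fact that all neighbors of a node contribute equally to its degree, and we leave open whether the same bound holds for graphs with arbitrary edge weights.

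\end{document}
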